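# The Generalized Regenerator Location Problem on Planar Networks: An Approximability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical signal must be regenerated before it has traveled more than a distance $d_{\max}$. The *generalized regenerator location problem* (GRLP) asks for the fewest regenerators, placed on a set $S$ of candidate nodes, that let a set $T$ of terminals communicate. It extends the regenerator location problem in two ways: some nodes need not communicate, and some cannot host a regenerator. We ask which extension makes the problem harder to approximate when the fiber network is planar, and show that it takes both.

Suppose that $S\subseteq T$ or $T\subseteq S$, that costs are unit, and that routes are taken in the communication graph. Then the GRLP has a polynomial-time approximation scheme on networks that exclude a fixed minor, for arbitrary lengths and reach, and its node-cut relaxation has a constant integrality gap. If $S\subseteq T$, the known *p-for-q* local search is itself an approximation scheme on these networks.

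In contrast, when $S$ and $T$ partition the $n$ nodes, planar networks of maximum degree three encode exactly the problem of hitting lines by points. Together with two recent theorems on lines, this rules out every constant approximation factor unless P = NP and gives an integrality gap of $\Omega(\log n)$.

*Keywords:* optical network design; regenerator location; planar graphs; approximation schemes; local search; integrality gap

## 1. Introduction

Transmission impairments limit how far an optical signal can travel, and the regenerators that restore it are expensive. Chen et al. (2015) modeled the resulting design question as the *generalized regenerator location problem* (GRLP). Its input is a network $G=(N,F)$ with $n$ nodes and positive edge lengths, a reach $d_{\max}$, a set $S\subseteq N$ of *candidates*, and a set $T\subseteq N$ of *terminals*.

Let $d$ denote distance in $G$. The *communication graph* $B$ joins two nodes $u,v$ when $d(u,v)\le d_{\max}$. Two terminals that are not adjacent in $B$ form a *not directly connected* (NDC) pair. A set $L\subseteq S$ is *feasible* if every NDC pair is joined by a path of $B$ whose internal nodes lie in $L$. We write OPT for the minimum size of a feasible set. The case $S=T=N$ is the *regenerator location problem* (RLP).

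Chen et al. (2015) motivate the two relaxations $T\ne N$ and $S\ne N$ separately, and they find the GRLP considerably harder than the RLP. Their experiments generate $B$ directly. Fiber networks, however, are laid out on the ground and are often planar or nearly so. Does planarity of $G$ help, and if so, which of the two relaxations takes that help away? Algorithms for planar graphs do not answer this question, because the communication graph of a planar network can contain arbitrarily large cliques.

**Our Contribution.** Call an instance *nested* if $S\subseteq T$ or $T\subseteq S$. An instance that uses only one of the two relaxations is nested. For planar networks and unit costs we prove the following.

| | Nested instances | $\{S,T\}$ partitions $N$ |
|---|---|---|
| Polynomial-time approximation | $1+\varepsilon$ for every fixed $\varepsilon>0$ (Theorems 4, 5) | No constant factor unless P = NP (Theorem 1) |
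| Worst-case gap of the node-cut formulation | $O(1)$ (Theorem 3) | $\Omega(\log n)$ (Theorem 2) |

A node can be a terminal, a candidate, both, or neither. The table covers every class of planar instances obtained by permitting some of these four roles. Such a class is hard to approximate exactly when it permits both pure terminals and pure candidates.

The positive results hold on all networks that exclude a fixed minor. Theorems 3 and 5 need only that every candidate within reach of a terminal is a bounded number of hops from $S\cap T$. The negative results follow from a new construction on the sphere and two recent theorems about lines, stated as Facts 1 and 2.

Chen et al. (2015) first describe routes as simple paths of $G$ and then work in $B$, where a route may revisit a node of $G$. We work in $B$, as their formulations and heuristics do. Theorem 1 holds under either reading.

**Organization of the Paper.** We close this section with a review of related work. Section 2 collects the basic tools. Section 3 gives the hardness construction, and §4 studies the node-cut formulation. Section 5 develops the approximation schemes. Section 6 treats the weighted problem, and §7 concludes.

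### 1.1. Related Literature

The RLP amounts to finding a minimum connected dominating set of $B$ (Chen et al. 2010, Sen et al. 2010). On general networks its approximability is logarithmic (Flammini et al. 2011, Sen et al. 2010). The case $T\subseteq S$ is essentially the Steiner connected dominating set problem, for which Guha and Khuller (1998) give a logarithmic ratio. We know of no better published ratio for either problem when $G$ is planar and the reach is arbitrary, and of no earlier inapproximability result for the planar GRLP.

Connected domination is NP-hard on planar graphs (Garey and Johnson 1979), so nested planar instances are NP-hard too. It has a polynomial-time approximation scheme (PTAS) on graphs of polynomial expansion (Har-Peled and Quanrud 2017) and on unit disk graphs (Cheng et al. 2003). The Steiner tree problem has a PTAS on planar graphs (Borradaile et al. 2009) and on certain geometric intersection graphs (Kisfaludi-Bak and Marx 2026). These results restrict the graph in which connectivity is measured, which here is $B$ rather than $G$. Browne and Chang (2026) give a constant ratio for weighted covering by balls of a planar network, with no connectivity requirement.

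We use several known ideas.

- The analysis of local search through separators is due to Mustafa and Ray (2010) and Chan and Har-Peled (2012). Har-Peled and Quanrud (2017) repair connectivity after an exchange as we do in Theorem 4.
- Cohen-Addad et al. (2019) apply this analysis to contracted Voronoi cells. Lemma 3(b) is the support property of Browne and Chang (2026), who credit a similar idea to Le.
- The covering step in Theorem 3 follows Pyrga and Ray (2008).
- Our separation of scales is a shifting argument in the sense of Baker (1994). A related reduction for Steiner trees appears in arXiv:2612.27841.
- Lemma 6 is in the spirit of the planar emulators for string graphs of Chang et al. (2025) and Davies (2025), but is proved directly.

## 2. Preliminaries

We assume that the instance is feasible and has an NDC pair. All terminals then lie in one component of $G$, so we assume that $G$ is connected. Outside §3 we scale lengths so that $d_{\max}=1$. The integer $r\ge3$ is fixed. Planar graphs are $K_5$-minor-free.

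### 2.1. Covers in the Communication Graph

A candidate $s$ *covers* a terminal $t$ if $d(s,t)\le1$, where $s=t$ is allowed. A *cover* is a subset of $S$ that covers every terminal. The *components* of $X\subseteq S$ are those of $B[X]$, and $c(X)$ is their number. Every connected cover is feasible. For nonempty $X$ and an integer $b\ge 1$, define
$$\Phi_b(X)=|X|+b\,(c(X)-1).$$

Let $\rho$ denote hop distance in $B[S]$, extended to sets by taking the minimum. The *height* of a candidate $s$ is $h(s)=\rho(s,S\cap T)$. For an integer $\Delta\ge1$, an instance has *offset at most $\Delta$* if every candidate that covers a terminal has height at most $\Delta$. Nested instances have offset at most 1.

**Lemma 1.** *If the offset is finite, then all candidates that cover a terminal lie in one component of $S$, and some connected cover has at most $\mathrm{OPT}+1$ nodes. If $S\subseteq T$, then every feasible set is a connected cover.*

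*Proof.* By feasibility, some candidate covers a terminal, so $S\cap T\neq\varnothing$. Any two nodes of $S\cap T$ are joined in $B[S]$, again by feasibility. This gives the first claim.

Let $L$ be optimal and let $t\in S\cap T$. Every other terminal is adjacent to $t$ or joined to it through $L$. Hence the component of $L\cup\{t\}$ that contains $t$ is a cover.

If $S\subseteq T$ and $L$ is feasible, take $t\in L$. The same argument shows that the component of $t$ in $L$ covers every terminal. In particular it covers every node of $L$, so it equals $L$. □

When the offset is finite, the other components of $S$ contain no internal node of a path that serves an NDC pair. We remove them from $S$, so that $B[S]$ is connected.

### 2.2. Divisions and Voronoi Minors

The next lemma is the division of Frederickson (1987), applied with the separator theorem of Alon et al. (1990).

**Lemma 2.** *There is a constant $\gamma=\gamma(r)\ge1$ with the following property. For every $K_r$-minor-free graph $D$ and integer $k\ge1$, the vertices of $D$ can be partitioned into sets $I_0,I_1,I_2,\dots$ such that*
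$$|I_i\cup\partial_i|\le k\quad(i\ge1),\qquad |I_0|+\sum_{i\ge1}|\partial_i|\le\frac{\gamma\,|V(D)|}{\sqrt k}.$$
*Here $\partial_i$ is the set of vertices outside $I_i$ that have a neighbor in $I_i$.*

**Lemma 3.** *For every nonempty $P\subseteq N$ there is a minor $D$ of $G$ with vertex set $P$ such that:*

*(a) any $x,x'\in P$ are joined by a walk of $D$ whose vertices $z$ all satisfy $d(z,x)\le d(x',x)$;*

*(b) for every $v\in N$, the set $\{x\in P: d(x,v)\le1\}$ is empty or connected in $D$.*

*Proof.* Take a shortest path forest of $G$ rooted at $P$, let $\pi(v)$ be the root of $v$, and contract each tree to its root. Let $x'\in P$ and $v\in N$. Every node $u$ on a shortest path from $x'$ to $v$ satisfies
$$d(\pi(u),v)\le d(\pi(u),u)+d(u,v)\le d(x',u)+d(u,v)=d(x',v).$$
So $D$ has a walk from $x'$ to $\pi(v)$ with no vertex farther from $v$ than $x'$. This proves (b), and taking $v=x$ proves (a). □

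## 3. Hardness on Planar Networks

We build a network whose distances are those of a sphere, and make the reach just too short for antipodal terminals. Only antipodal terminals then need a regenerator, and it must lie on the equator between them.

### 3.1. Transforming Points and Lines Into a GRLP Instance

**Lemma 4.** *Let $\Pi$ be a finite set of points in the plane. Let $\mathcal L$ be a finite set of at least two lines, each containing a point of $\Pi$. There is a GRLP instance on a planar network of maximum degree three, with rational data and $(|\Pi|+|\mathcal L|)^{O(1)}$ nodes, such that:*

*(a) $S=\{s_x:x\in\Pi\}$, $T=N\setminus S$, and $B[S]$ has no edges;*

*(b) the NDC pairs correspond bijectively to the lines, and $s_x$ is adjacent to both terminals of a pair if and only if $x$ lies on its line;*

*(c) in that case, a simple path of $G$ through $s_x$ joins the pair, and its parts before and after $s_x$ each have length at most $d_{\max}$.*

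*If the points and lines are rational, the instance can be built in polynomial time.*

*Proof.* Identify a point $(x_1,x_2)$ with the unit vector in direction $(x_1,x_2,1)$, and let $\sigma$ denote distance on the unit sphere. Each line determines a great circle with two poles $u$ and $-u$. Every point $x$ satisfies $\sigma(x,u)+\sigma(x,-u)=\pi$, and it lies on the line exactly when both terms equal $\pi/2$.

Choose $\delta\in(0,1]$ so that $4\delta$ is at most each of the following positive numbers:

- $\sigma(x,x')$, for distinct $x,x'\in\Pi$;
- $\pi-\sigma(u,u')$, for poles $u,u'$ of different lines;
- $|\sigma(x,u)-\pi/2|$, for $x\in\Pi$ not on the line with pole $u$.

*The network.* Let $W$ consist of $\Pi$ and all poles. Draw the shortest arc between every two non-antipodal points of $W$. Place a node at each point of $W$ and wherever arcs of different great circles meet, and merge overlapping arcs. With arc lengths, this is a planar network $G_0$ with $O(|W|^4)$ nodes and edges.

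On $W$, distance in $G_0$ equals $\sigma$. It cannot be smaller. Equality is attained by the direct arc or, for antipodal points, by the two arcs through any third point of $W$.

Attach a new node $t_u$ to each pole $u$ by an edge of length 4. Attach a new node $s_x$ to each $x\in\Pi$ by two parallel edges of length $4+\pi/2-2\delta$, drawn side by side. The nodes $s_x$ are the candidates, and all other nodes are terminals. Set $d_{\max}=8+\pi-\delta$. Then
$$
\begin{aligned}
d(t_u,t_{-u})&=d_{\max}+\delta,\\
d(t_u,t_{u'})&\le d_{\max}-3\delta &&(u'\ne -u),\\
d(s_x,s_{x'})&\ge d_{\max}+\delta &&(x\ne x'),\\
d(s_x,t_u)&=d_{\max}-\delta+\bigl(\sigma(x,u)-\pi/2\bigr).
\end{aligned}
$$

Every node of $G_0$ is within $\pi/2$ of $W$. It is therefore within $4+3\pi/2<d_{\max}-\delta$ of every terminal. So the NDC pairs are exactly the pairs $\{t_u,t_{-u}\}$, and (a) holds. If $x$ is on the line with pole $u$, then $s_x$ is at distance $d_{\max}-\delta$ from both $t_u$ and $t_{-u}$. Otherwise one of these distances is at least $d_{\max}+3\delta$. This proves (b).

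*Degrees and rounding.* Replace each node of degree at least three by a short cycle of terminals, with one cycle node for each incident edge in planar order. Round the lengths and $d_{\max}$ to positive rationals. All comparisons above hold with margin $\delta$. They therefore survive if the total length of the cycles and the total rounding error are each below $\delta/3$.

For (c), follow the meridian from $u$ through $x$ to $-u$. The two edges of $s_x$ end at consecutive nodes of the cycle that replaces $x$. That cycle has two disjoint subpaths linking these nodes to the nodes where the meridian enters and leaves. This gives the required simple path.

*Running time.* For rational input, all nodes of $G_0$ are directions of integer vectors of polynomial bit length, obtained by cross products. So $G_0$ can be computed exactly. Each angle in the definition of $\delta$ has a squared sine that is a positive rational of polynomial bit length. We may therefore take $\log(1/\delta)$ polynomial, and polynomially many bits of each length suffice. □

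### 3.2. Inapproximability

**Fact 1** (arXiv:2612.45013). *Given finitely many rational lines in the plane, consider the problem of finding the fewest points such that every line contains one. For every constant $\alpha\ge1$, it is NP-hard to approximate this problem within a factor $\alpha$.*

**Theorem 1.** *For every constant $\alpha\ge1$, it is NP-hard to approximate the GRLP within a factor $\alpha$ on planar networks of maximum degree three in which $\{S,T\}$ partitions $N$. This remains true if routes must be simple paths of $G$.*

*Proof.* Given the lines, let $\Pi$ consist of their pairwise intersection points and one rational point on each line. Restricting the choice of points to $\Pi$ does not change the optimum. By Lemma 4, under either definition of a route, a set of candidates is feasible exactly when the corresponding points hit every line. Now apply Fact 1. □

Ruling out a PTAS does not require Fact 1. Place the vertices of a graph on a parabola and draw a line through the ends of each edge. Lemma 4 then gives an exact reduction from vertex cover, which is NP-hard to approximate within 1.36 (Dinur and Safra 2005).

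## 4. Strength of the Node-Cut Formulation

A set $W\subseteq S\setminus\{t,t'\}$ is a *separating node cut* for an NDC pair $\{t,t'\}$ if it meets every $t$–$t'$ path of $B$ whose internal nodes lie in $S$. The branch-and-cut algorithm of Chen et al. (2015) uses the formulation NSCUT, whose linear relaxation has value
$$v_{\mathrm{LP}}=\min\bigl\{y(S):\ y(W)\ge1\text{ for all separating node cuts }W,\ \ 0\le y\le 1\bigr\}.$$
They first split each node of $S\cap T$ into a candidate and a terminal, which does not change the minimal cuts.

**Fact 2** (Hoshen and Samotij 2026). *There is a constant $c_0>0$ such that, for arbitrarily small $\varepsilon>0$, some finite set $\Pi_0\subset\mathbb R^2$ has the following property. Every subset of $\Pi_0$ that meets all lines containing at least $\varepsilon|\Pi_0|$ points of $\Pi_0$ has size at least $(c_0/\varepsilon)\log(1/\varepsilon)$.*

**Theorem 2.** *There are arbitrarily large planar instances, with $\{S,T\}$ a partition of $N$, for which $\mathrm{OPT}/v_{\mathrm{LP}}=\Omega(\log n)$.*

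*Proof.* Let $\mathcal L$ be the set of lines in Fact 2. Lines have VC-dimension two. By the approximation theorem of Vapnik and Chervonenkis (1971), there is a set $\Pi\subseteq\Pi_0$ of size $\varepsilon^{-O(1)}$ with at least $\varepsilon|\Pi|/2$ points on every line of $\mathcal L$.

Since $\Pi$ meets all these lines, Fact 2 gives $|\Pi|>2/\varepsilon$ for small $\varepsilon$. Each line of $\mathcal L$ thus contains two points of $\Pi$, and $|\mathcal L|\le|\Pi|^2$. Lemma 4 gives an instance with $n=\varepsilon^{-O(1)}$ and $\mathrm{OPT}\ge(c_0/\varepsilon)\log(1/\varepsilon)$.

Every separating node cut contains all candidates on some line. Hence $y\equiv2/(\varepsilon|\Pi|)$ is feasible, and $v_{\mathrm{LP}}\le2/\varepsilon$. □

**Theorem 3.** *If $G$ is $K_r$-minor-free and the offset is at most $\Delta$, then $\mathrm{OPT}\le C\,v_{\mathrm{LP}}$, where $C$ depends only on $r$ and $\Delta$.*

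*Proof.* Let $y$ be an optimal fractional solution, of value $v\ge1$. Let $S(t)$ be the set of candidates that cover $t$. If $t$ belongs to an NDC pair, then $y(S(t))\ge1$.

*Covering.* Choose $\eta=\eta(r)\le1/2$ so that every $K_r$-minor-free graph $D$ has at most $|V(D)|/(2\eta)$ edges. For $i\ge0$, let $T_i=\{t\in T: 2^i\le y(S(t))<2^{i+1}\}$. Choose a maximal set $P_i\subseteq T_i$ in which any two terminals satisfy $y(S(t)\cap S(t'))\le\eta2^i$.

If $P_i$ is nonempty, apply Lemma 3 to it. If a candidate $s$ covers $\nu_s$ members of $P_i$, then these span at least $\nu_s-1$ edges of $D$. Therefore
$$2^i|P_i|\le\sum_{s}y_s\nu_s\le v+\sum_{tt'\in E(D)}y(S(t)\cap S(t'))\le v+2^{i-1}|P_i|.$$
It follows that $\sum_i|P_i|\le4v$.

The sets $S(t)$ have VC-dimension less than $r$. Indeed, if they shattered $r$ candidates, Lemma 3(b) applied to those candidates would give a $K_r$ minor. By the net theorem of Haussler and Welzl (1987), for each $t'\in P_i$ there are $O_r(1)$ candidates that together meet every $S(t)$ with $y(S(t)\cap S(t'))>(\eta/2)\,y(S(t'))$. By maximality of $P_i$, these candidates, taken over all $t'\in P_i$, cover $T_i$.

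A terminal in no NDC pair is covered by any node of $S\cap T$. So there is a minimal cover $X$ of size $O_r(v)$. Its nodes have height at most $\Delta$.

*Connecting.* For $\mu\ge1$, let $c_\mu$ be the number of components of $S_\mu=\{s\in S:h(s)\le\mu\}$. Each component contains a node of $S\cap T$. If $c_\mu\ge2$, the nodes of height exactly $\mu$ in any one component form a separating node cut. These cuts are disjoint over all components and all $\mu$. Hence $\sum_{\mu\ge1}(c_\mu-1)\le v$.

Let $\mu\ge\Delta$. Every node of $S_\mu$ is within $\mu+1$ hops of $X$. Two nodes of $X$ in the same component of $S_\mu$ are therefore linked by a chain in $X$ whose steps have at most $2\mu+3$ hops. So a minimum spanning tree of $X$ under $\rho$ has at most $c_\mu-1$ edges longer than $2\mu+3$. Its weight is at most
$$(2\Delta+3)|X|+2\sum_{\mu\ge\Delta}(c_\mu-1)=O_{r,\Delta}(v).$$
Replacing its edges by shortest paths of $B[S]$ gives a connected cover of size $O_{r,\Delta}(v)$. □

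## 5. Local Search Approach

Throughout this section, $G$ is $K_r$-minor-free, the offset is at most $\Delta$, and $B[S]$ is connected. The algorithms read only $B$, $S$, and $T$. The network $G$ is used in the analysis.

### 5.1. The *p-for-q* Procedure

**Lemma 5.** *Let $X$ be a cover such that no cover $X'$ with $|X\triangle X'|\le k$ has a smaller value of $\Phi_b$. Put $\eta=(b+1)\gamma/\sqrt k$. Then $(1-\eta)\Phi_b(X)\le(1+\eta)\Phi_b(X^*)$ for every cover $X^*$.*

*Proof.* Apply Lemma 3 to $X\cup X^*$, and apply Lemma 2 to the resulting minor $D$. Let $\beta=\gamma(|X|+|X^*|)/\sqrt k$. For $i\ge1$, put
$$X_i=(X\setminus I_i)\cup(X^*\cap I_i)\cup\partial_i.$$
Then $|X\triangle X_i|\le k$.

Each $X_i$ is a cover. To see this, let $x\in X$ and $x^*\in X^*$ cover a terminal $t$. If neither belongs to $X_i$, then $x\in I_i$ and $x^*\notin I_i$. By Lemma 3(b), some node of $\partial_i$ covers $t$.

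Let $R$ and $R^*$ contain one node from each component of $X$ and $X^*$, respectively. We claim that every component of $X_i$ meets $(R\setminus I_i)\cup(R^*\cap I_i)\cup\partial_i$. From a node of $X\setminus I_i$, follow a path in $B[X]$ to $R$. Either the path avoids $I_i$, or it has a first edge $xx'$ with $x'\in I_i$. In the second case, the walk of Lemma 3(a) contains a node of $\partial_i$, and this node is equal or adjacent to $x$ in $B$. Nodes of $X^*\cap I_i$ are treated in the same way, using the first edge that leaves $I_i$. This proves the claim.

Consequently,
$$
\begin{aligned}
|X_i|-|X|&\le|X^*\cap I_i|-|X\cap I_i|+|\partial_i|,\\
c(X_i)-c(X)&\le|R^*\cap I_i|-|R\cap I_i|+|\partial_i|.
\end{aligned}
$$
Summing over $i\ge1$ and using local optimality gives $0\le\Phi_b(X^*)-\Phi_b(X)+(b+1)\beta$. The lemma follows because $|X|\le\Phi_b(X)$ and $|X^*|\le\Phi_b(X^*)$. □

A *p-for-q move* (Chen et al. 2015) replaces $p$ regenerators of a feasible set by $q<p$ others so that the set stays feasible. We also allow $q=0$.

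**Theorem 4.** *Let $G$ be $K_r$-minor-free, let $S\subseteq T$, and let $k>9\gamma^2$. If a feasible set $L$ admits no p-for-q move with $p\le k$, then*
$$|L|\le\frac{\sqrt k+3\gamma}{\sqrt k-3\gamma}\,\mathrm{OPT}.$$
*Hence p-for-q local search achieves the ratio $1+\varepsilon$ in time $n^{O_r(1/\varepsilon^2)}$.*

*Proof.* Let $X'$ be a disconnected cover. Since $S\subseteq T$, we can assign each candidate to a component of $X'$ that covers it. Some edge of $B[S]$ has its ends assigned to different components, and adding these two ends merges them. Repeating this step, we extend any cover $X'$ to a feasible set of size at most $\Phi_2(X')$.

By Lemma 1, $L$ is a cover and $\Phi_2(L)=|L|$. If a cover $X'$ had $|L\triangle X'|\le k$ and $\Phi_2(X')<|L|$, its extension would give a *p-for-q* move with $p\le k$. So Lemma 5 applies with $b=2$ and an optimal solution $X^*$. The search makes at most $n$ moves, and each is found in time $n^{O(k)}$. □

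This procedure can fail when $T\subseteq S$. Take a cycle with unit lengths, $S=N$, and two terminals, such that the shorter arc between them has $k$ internal nodes. The interior of the longer arc is locally optimal, however long it is. We therefore need moves that exchange whole paths.

### 5.2. Merging Components at One Scale

Nodes that are close in $G$ can be many hops apart in $B[S]$. We first prove a version of Lemma 3 for hop distances.

**Lemma 6.** *Let $P\subseteq S$ be nonempty. There are a minor $D$ of $G$, whose vertices are the components of $P$, and a map $\pi:S\to V(D)$ that sends each node of $P$ to its component, with the following property. For every path of $B[S]$ from $u$ to $v$, there is a walk of $D$ from $\pi(u)$ to $\pi(v)$ such that each vertex $Q$ of the walk satisfies*
$$\rho(s,Q)\le3\rho(s,P)+10$$
*for some node $s$ of the path.*

*Proof.* Call $s\in S$ an *anchor* of $z\in N$ if $d(s,z)\le1/2$. Two anchors of the same node are at most one hop apart. A *span* is a path of $G$, possibly trivial, of length at most 1 with both ends in $S$. Every node of a span has one of its ends as an anchor. Hence any two anchors of nodes on the same span are at most three hops apart.

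Let $U_i=\{s\in S:\rho(s,P)\le i\}$, and let $i^*$ be the least index with $U_{i^*}=S$. Let $\mathcal F_i$ be a shortest path forest of $G$ rooted at $U_i$. Define:

- $J_{-1}$ as the union of all spans with both ends in $P$;
- $J_i$, for $0\le i<i^*$, as the union of the paths of $\mathcal F_i$ from $U_{i+1}\setminus U_i$ to their roots;
- $J_{i^*}$ as the set of all nodes that have an anchor.

Two spans that meet have ends that are equal or adjacent in $B$. So the components of the subgraph $J_{-1}$ correspond to those of $P$. Each path that defines $J_i$, for $0\le i<i^*$, is a span whose ends are $i+1$ and $i$ hops from $P$.

For $z\in J_{i^*}$, let $\iota(z)$ be the least $i$ with $z\in J_i$. If $\iota(z)=i\ge0$, then $z\notin U_i$, because $U_i\subseteq J_{-1}\cup\dots\cup J_{i-1}$. Let $z$ point to its parent in $\mathcal F_i$, which also lies in $J_i$. Along pointers, $\iota$ never increases, and while it is constant the pointers follow one forest. They therefore lead from $z$ to a component of $J_{-1}$.

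Let $\pi(z)$ be the corresponding component of $P$. Each class of $\pi$ is connected in $G$. Contracting the classes and deleting all other nodes defines $D$.

We claim that $\rho(s,\pi(z))\le3\rho(s,P)+10$ for every anchor $s$ of $z$. Let $z'$ be the first node with $\iota(z')<i^*$ on the pointer path from $z$. The root $s'$ of $z$ in $\mathcal F_{i^*}$ anchors both $z$ and $z'$, so $\rho(s,s')\le1$. If $\iota(z')=-1$, then $\rho(s,\pi(z))\le2$.

Otherwise let $i=\iota(z')$. Then $z'$ has an anchor at least $i$ hops from $P$, so $i\le\rho(s,P)+2$. The rest of the pointer path splits into at most $i+1$ subpaths, each contained in a span. Its last node has an anchor in $\pi(z)$. Hence $\rho(s,\pi(z))\le1+3(i+1)$, which proves the claim.

Finally, replace each edge of the given path by a span and apply $\pi$ to the resulting walk of $G$. Every node of that walk has an anchor on the given path. □

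**Lemma 7.** *Let $a,b,\lambda$ be positive integers with $b\le\lambda a$, and let $Y\subseteq S$ have $m\ge2$ components. In time $n^{O_r(\lambda^4)}$ one can find a set $Y'$ with $Y\subseteq Y'\subseteq S$ such that*
$$\Phi_b(Y')\le\Phi_b(Y^*)+56\,am\qquad\text{whenever }Y\subseteq Y^*\subseteq S.$$

*Proof.* Let $\mathcal C$ be the set of components of $Y$. An *object* is a member of $\mathcal C$ or a single node of $S\setminus Y$. Give each pair of objects the weight $w(U,U')=\min\{b,\rho(U,U')\}$. For $K\subseteq S\setminus Y$, let $g(K)$ be the weight of a minimum spanning tree on $\mathcal C\cup K$. Call an edge *short* if its weight is below $b$. Its *route* is a fixed shortest path of $B[S]$ between its two objects.

*The algorithm.* Start from $K=\varnothing$. Change at most $k=\lceil\gamma^2\lambda^2(4\lambda+3)^2\rceil$ elements of $K$ at a time, as long as $g(K)+|K|$ decreases. This integer is initially at most $n^2$, which gives the running time.

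Let $M$ be a minimum spanning tree for the final $K$. Let $Y'$ consist of $Y$, $K$, and the routes of the short edges of $M$. The number of other edges of $M$ is at least $c(Y')-1$, so
$$\Phi_b(Y')\le|Y|+g(K)+|K|.\tag{1}$$

The weights satisfy the triangle inequality through a single node. Deleting a node of $K$ that has degree at most two in a minimum spanning tree therefore does not increase $g$. By local optimality there is no such node, and counting leaves gives $|K|\le m$.

*A comparison solution.* Join the objects within each component of $Y^*$ by edges of weight one, and join the components by edges of weight at most $b$. This gives $g(Y^*\setminus Y)\le\Phi_b(Y^*)-|Y|+m$. Repeatedly deleting nodes of degree at most two yields a set $K^*$ with
$$|K^*|\le m,\qquad g(K^*)\le\Phi_b(Y^*)-|Y|+m.\tag{2}$$
Let $M^*$ be its minimum spanning tree. Write $V=\mathcal C\cup K$ and $V^*=\mathcal C\cup K^*$.

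*The exchange graph.* Together, $M$ and $M^*$ have fewer than $4m$ routes. Choose a maximal set $Z$ of route nodes that are more than $a$ hops from $Y$ and from one another. A route has at most $b$ nodes, so it contains at most $\lambda$ nodes of $Z$. Thus $|Z|\le4\lambda m$. Every route node is within $a$ hops of $P=Y\cup Z$.

The components of $P$ are the members of $\mathcal C$ and the single nodes of $Z$. Take the graph $D$ of Lemma 6, and attach each $x\in(K\cup K^*)\setminus Z$ as a new leaf at $\pi(x)$. The resulting graph is $K_r$-minor-free and has at most $(4\lambda+3)m$ vertices, all of which are objects.

For each short edge $UU'$ of $M$ or $M^*$, this graph has a walk from $U$ to $U'$ whose vertices are within $3a+10\le13a$ hops of the route. Every vertex $Q$ of this walk therefore satisfies
$$\max\{w(U,Q),\,w(U',Q)\}\le w(U,U')+13a.\tag{3}$$

Apply Lemma 2 to this graph. By the choice of $k$, the number $\beta=|I_0|+\sum_{i\ge1}|\partial_i|$ is at most $m/\lambda$. For $i\ge1$, define $K_i\subseteq S\setminus Y$ by
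$$\mathcal C\cup K_i=(V\setminus I_i)\cup(V^*\cap I_i)\cup\partial_i.$$
Then $|K\triangle K_i|\le k$.

*The cost of an exchange.* Root $M$ and $M^*$. Let $f(U)$ be the weight of the parent edge of $U$ in $M$, with $f=b$ at the root. Define $f^*$ from $M^*$ in the same way. Then $f(V)=g(K)+b$ and $f^*(V^*)=g(K^*)+b$.

Define pointers on $\mathcal C\cup K_i$ as follows.

- An object $U\in V\setminus(I_i\cup\partial_i)$ with $f(U)<b$ points to its parent in $M$, provided that parent is outside $I_i$.
- An object $U\in V^*\cap I_i$ with $f^*(U)<b$ points to its parent in $M^*$, provided that parent is in $I_i$.
- If the proviso fails in either case, the walk from $U$ to its parent meets $\partial_i$. We *redirect* $U$ to such a vertex, at an extra cost of at most $13a$ by (3).

All other objects have no pointer and are charged $b$. Pointers follow $M$ outside $I_i$, follow $M^*$ inside $I_i$, and stop at $\partial_i$, so they form a forest. Joining its roots gives
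$$g(K_i)+b\le f(V\setminus I_i)+f^*(V^*\cap I_i)+b|\partial_i|+13a\,\nu_i,$$
where $\nu_i$ counts the redirections.

An edge of $M$ is redirected only for the set $I_i$ that contains its parent end. An edge of $M^*$ is redirected only for the set that contains its child end. So $\sum_i\nu_i\le4m$, and
$$\sum_{i\ge1}\bigl(g(K_i)-g(K)\bigr)\le g(K^*)-g(K)+b\beta+52am.$$
Also $\sum_{i\ge1}(|K_i|-|K|)\le|K^*|-|K|+\beta$. Since $b\beta\le am$ and $\beta,|K^*|\le m$, local optimality gives $g(K)+|K|\le g(K^*)+55am$. Combining this with (1) and (2) proves the lemma. □

### 5.3. Combining the Scales

For a cover $Y$ and an integer $\mu\ge1$, the procedure SETTLE$(Y,\mu)$ repeats two steps while either applies:

- delete a component that covers no terminal;
- join two components that are at most $2\mu+3$ hops apart by a shortest path.

Each step keeps $Y$ a cover, lowers $c(Y)$, and does not increase $\Phi_{4\mu}(Y)$. We call the result *$\mu$-settled*.

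Fix a connected cover $H$ with $|H|\le\mathrm{OPT}+1$, as in Lemma 1. Let $H_\mu$ be the set of its nodes of height at most $\mu$, and let $n_\mu$ count its nodes of height exactly $\mu$.

**Lemma 8.** *Let $\mu\ge\Delta$ and let $Y$ be a $\mu$-settled cover. Then $H_\mu$ is a cover, and each $v\in H_\mu$ is within $\mu+1$ hops of exactly one component $\kappa(v)$ of $Y$. The map $\kappa$ is onto and is constant on each component of $H_\mu$. Moreover,*
$$c(Y)\le c(H_\mu)\le\max\{1,n_\mu\}.$$

*Proof.* Nodes of height above $\Delta$ cover no terminal, so $H_\mu$ is a cover. Since $Y$ covers $S\cap T$, each $v\in H_\mu$ is within $\mu+1$ hops of $Y$. Distinct components of $Y$ are more than $2\mu+3$ hops apart. Hence $\kappa(v)$ is unique, and adjacent nodes have the same image.

Every component of $Y$ covers a terminal, so it is within $\Delta$ hops of some $t\in S\cap T$. A node of $H$ that covers $t$ lies in $H_\mu$ and is mapped to this component. Thus $\kappa$ is onto, and $c(Y)\le c(H_\mu)$.

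Finally, if $H_\mu$ is disconnected, each of its components has a neighbor in $H\setminus H_\mu$. It therefore contains a node of height exactly $\mu$. □

Given $\varepsilon\in(0,1)$, let $\Lambda=\max\{\Delta,\lceil e^{62/\varepsilon}\rceil\}$. Let $J\ge1$ be the least integer with $\Lambda^J\ge|S|$, and let $k_1=\lceil(3\gamma(4\Lambda^2+1)/\varepsilon)^2\rceil$.

**Algorithm 1** (MULTISCALE$(\varepsilon)$)

1. If some feasible set has at most $1/\varepsilon$ nodes, return a smallest one.
2. For each integer $\mu_J\in[\Lambda^J,\Lambda^{J+1})$, put $\mu_j=\lfloor\mu_J/\Lambda^{J-j}\rfloor$ for $1\le j\le J$ and do the following.
   - Start from the cover $X=S$. Decrease $\Phi_{4\mu_1}$ over covers by changing at most $k_1$ nodes at a time, until this is no longer possible. Set $Y_1=\text{SETTLE}(X,\mu_1)$.
   - For $j=2,\dots,J$, set $Y_j=Y_{j-1}$ if $Y_{j-1}$ is connected. Otherwise apply Lemma 7 to $Y_{j-1}$ with $a=\mu_{j-1}$, $b=4\mu_j$, and $\lambda=8\Lambda$, and set $Y_j=\text{SETTLE}(Y',\mu_j)$.
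3. Return the smallest set $Y_J$ found.

**Theorem 5.** *Fix $r$ and $\Delta$. The unit-cost GRLP on $K_r$-minor-free networks with offset at most $\Delta$ has a deterministic PTAS, which runs in time $n^{2^{O(1/\varepsilon)}}$ once $B$ is known. In particular, this holds for planar instances with $T\subseteq S$ or $S\subseteq T$.*

*Proof.* We have $\Delta\le\mu_1<\Lambda^2$ and $\mu_{j-1}<\mu_j\le2\Lambda\mu_{j-1}$, so Lemmas 7 and 8 apply. There are at most $\Lambda^2|S|$ choices of $\mu_J$, and the running time follows. Each $Y_j$ is a $\mu_j$-settled cover. Since $\mu_J\ge|S|$, the cover $Y_J$ is connected and hence feasible.

Put $\tau_j=\mu_jn_{\mu_j}$. The choice of $k_1$ gives $\eta\le\varepsilon/3$ in Lemma 5. Comparing with the cover $H_{\mu_1}$ and using Lemma 8, we obtain
$$|Y_1|\le(1+\varepsilon)\bigl(|H_{\mu_1}|+4\tau_1\bigr).\tag{4}$$

For $j\ge2$, we claim that
$$|Y_j|\le|Y_{j-1}|+|H_{\mu_j}\setminus H_{\mu_{j-1}}|+58\tau_{j-1}+4\tau_j.\tag{5}$$
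This is clear if $Y_{j-1}$ is connected. Otherwise let $a=\mu_{j-1}$, and take $\kappa$ from Lemma 8 for $Y_{j-1}$. Then $m=c(Y_{j-1})\le n_a$, so $am\le\tau_{j-1}$.

Let $Y^*$ be the union of $Y_{j-1}$, the set $H_{\mu_j}\setminus H_a$, and a shortest path from $v$ to $\kappa(v)$ for each $v\in H$ of height $a$. These paths add at most $(a+1)n_a\le2\tau_{j-1}$ nodes.

Map each $v\in H_{\mu_j}$ to a component of $Y^*$ as follows. If $h(v)\le a$, use the component containing $\kappa(v)$. If $h(v)\ge a$, use the component containing $v$. The added paths make the two rules agree at height $a$. Heights of adjacent nodes differ by at most one, so the map is constant on components of $H_{\mu_j}$. It is also onto, because $\kappa$ is. Hence $c(Y^*)-1\le n_{\mu_j}$, and
$$\Phi_{4\mu_j}(Y^*)\le|Y_{j-1}|+|H_{\mu_j}\setminus H_a|+2\tau_{j-1}+4\tau_j.$$
Lemma 7 adds at most $56\tau_{j-1}$ to this bound, and SETTLE adds nothing. This proves (5).

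Summing (4) and (5) gives
$$|Y_J|\le(1+\varepsilon)\Bigl(|H|+62\sum_j\tau_j\Bigr).$$

It remains to find a good choice of scales. Draw $\theta$ uniformly from $[0,1)$ and let $\mu_J=\lfloor\Lambda^{J+\theta}\rfloor$. Then $\mu_j=\lfloor\Lambda^{j+\theta}\rfloor$ for all $j$. An integer $\mu\ge1$ occurs in this sequence with probability at most $\log_\Lambda(1+1/\mu)\le1/(\mu\ln\Lambda)$. Therefore
$$\mathbb E\sum_j\tau_j\le\sum_{\mu\ge1}\frac{n_\mu}{\ln\Lambda}\le\frac{\varepsilon|H|}{62}.$$

Some choice tried by the algorithm thus has $|Y_J|\le(1+\varepsilon)^2(\mathrm{OPT}+1)$. If Step 1 does not return, then $\mathrm{OPT}>1/\varepsilon$, and this bound is at most $(1+\varepsilon)^3\,\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

## 6. Weighted GRLP

In the weighted GRLP, each candidate has its own installation cost. Theorem 5 does not extend to arbitrary costs, because a high cost has the same effect as forbidding a location.

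**Corollary 1.** *For every constant $\alpha\ge1$, it is NP-hard to approximate the weighted GRLP within a factor $\alpha$ on planar networks with $S=N$ and two distinct costs.*

*Proof.* In the instances of Theorem 1, give each candidate cost 1, and make every other node a candidate of cost $\lceil\alpha n\rceil+1$. The optimum is at most $n$, so an $\alpha$-approximate solution uses only the original candidates. □

## 7. Conclusions

With unit costs on a planar fiber network, either relaxation that leads from the RLP to the GRLP leaves an approximation scheme and a node-cut bound of constant quality. With both relaxations, the integrality gap can be logarithmic, and no constant ratio is achievable in polynomial time unless P = NP. The hard instances need only one regenerator on each route. Their difficulty comes from choosing which regenerator serves which pair.

These are worst-case results, and the running time of Algorithm 1 makes it a theoretical tool. We have not determined the best ratio for unrestricted planar instances. We also leave open the instances with $S\cap T\ne\varnothing$ but unbounded offset. The argument of Lemma 1 still gives them a connected solution within one regenerator of the optimum. They are related to the planar group Steiner tree problem with groups on faces, for which Bateni et al. (2016) give a PTAS.
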